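# A short convergence proof for branch and bound minimization of concave functions under separable quadratic constraints

Claude

*Autonomous unpublished manuscript*

*ABSTRACT*

We give a short, self-contained proof of the convergence theorem for the branch and bound algorithm of Al-Khayyal, Horst and Pardalos. The setting is theirs: the problem is feasible, the subdivision is exhaustive, the Lipschitz estimates stay bounded along nested rectangles, and the best feasible point found is kept. If the algorithm does not stop, its lower bounds converge to the global minimum. If, in addition, a feasible point is known in every retained rectangle, the upper bounds converge as well, and the best feasible points accumulate only at solutions. Both assertions come from one finiteness lemma and one passage to the limit. We need neither a general convergence theory nor a nested sequence of rectangles attaining the lower bounds. An example shows that such a sequence, which the original proof uses, need not exist.

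## Introduction

The subject of this note is the problem

$$\text{global min } f(x)$$

$$\text{s.t. } g_i(x):=\sum_{k=1}^n\left(\tfrac12 p_{ik}x_k^2+q_{ik}x_k+r_{ik}\right)\le 0,\quad i=1,\ldots,m,\qquad x\in M_0. \tag{1}$$

Here $M_0\subset R^n$ is a compact $n$-rectangle, and $f$ is concave, hence continuous, on an open convex set containing $M_0$. We put $g=\max_i g_i$, assume that the feasible set $D=\{x\in M_0: g(x)\le 0\}$ is nonempty, and write $f^*=\min f(D)$.

Al-Khayyal, Horst and Pardalos [1] (see also [2]) solve (1) by branch and bound, and their main theorem asserts that the bounds converge to $f^*$. The difficulty is that the algorithm may retain rectangles that contain no feasible point, and these may determine the lower bound at every step.

The proof in [1] has three stages. Nested sequences of rectangles are shown to shrink to feasible points. A nested sequence attaining the lower bounds is then taken, and monotonicity identifies the limit of these bounds. Finally, for the upper bounds, a consistency property is verified and the general theory of Horst [4] and Horst and Tuy [6] is invoked.

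We argue by counting instead. For a given tolerance, all but finitely many rectangles are small and nearly feasible. A rectangle that determines the lower bound is subdivided at once, so it plays this role only once. Consequently $f(y^r)\to f^*$ for *any* choice of points $y^r$ in these rectangles. The two parts of the theorem are two choices of $y^r$.

The ingredients are classical. Lemma 1 below combines the argument of König's infinity lemma [8] with the Lipschitz estimate behind Lemma 1 of [1]. Partition sets of unknown feasibility are treated in general by Horst [5], and a later analysis for nonconvex constraints is given by Kirst, Stein and Steuermann [7]. The observation that the whole sequence of best-bound boxes has widths tending to zero under bisection is familiar from interval methods; see Ratschek [9] and Ratschek and Rokne [10]. This is the earlier idea closest to ours. Hager and Phan [3, Theorem 5.1] give a short direct proof for an ellipsoidal algorithm. They follow a nested sequence of best-bound sets and use that each lower bound is computed at a feasible point. Neither is available here.

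## Branch and bound algorithm

The method of [1] keeps a finite list of rectangles, initially $\{M_0\}$. In each step it

- subdivides some members of the list,
- computes lower and upper bounds,
- deletes rectangles that are found to be infeasible or unable to improve the upper bound.

We describe these operations first, and then state the algorithm and the theorem.

## Subdivision of rectangles

To subdivide a rectangle $M$ is to replace it by finitely many $n$-rectangles, its *children*, which have disjoint interiors and union $M$. The rectangles created in a run, together with $M_0$, are the *partition sets*. We regard them as the nodes of a tree with root $M_0$. The vertex set of $M$ is denoted by $V(M)$ and its Euclidean diameter by $d(M)$.

**Definition 1:** A *branch* is an infinite sequence $M_0,M_1,\ldots$ of partition sets in which each $M_{q+1}$ is a child of $M_q$. The subdivision is *exhaustive* if $d(M_q)\to0$ along every branch.

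## Lower and upper bounds

Each rectangle $M$ that enters the list receives the lower bound

$$\beta(M)=\min f(V(M))=\min f(M),$$

where the second equality holds by concavity. It also receives a finite, possibly empty, set $S_M\subset M\cap D$ of known feasible points.

Let $x^r$ be the best of all feasible points found up to and including step $r$, and let $\alpha_r=f(x^r)$. If none has been found, let $\alpha_r=\infty$. With $I_r$ denoting the list at the end of step $r$, put

$$\beta_r=\min\big(\{\alpha_r\}\cup\{\beta(M):M\in I_r\}\big). \tag{2}$$

The term $\alpha_r$ in (2) matters only when the algorithm stops. At all other steps $\beta_r$ is the lower bound of [1].

## Deletion

For each partition set $M$, let $V'(M)$ be a nonempty subset of $V(M)$, and let $A_i(M)$ be a Lipschitz constant for $g_i$ on $M$, not necessarily the least one. Put $A(M)=\max_i A_i(M)$. As in formula (12) of [1], we require

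$$\sup_q A(M_q)<\infty\quad\text{along every branch}. \tag{3}$$

This holds, for instance, when $A_i(M)=\max\{\|\nabla g_i(y)\|:y\in M\}$. Every newly created rectangle must pass the following test before it enters the list.

**Deletion Rule (DR):** Delete $M$ if $g_i(w)>A_i(M)\,d(M)$ for some $i$ and some $w\in V'(M)$.

Any two values of $g_i$ on $M$ differ by at most $A_i(M)d(M)$. Therefore

$$g>0\ \text{ on } M,\quad\text{if (DR) deletes } M, \tag{4}$$

$$g\le 2A(M)d(M)\ \text{ on } M,\quad\text{if } M \text{ passes (DR)}. \tag{5}$$

We measure the size and the infeasibility of $M$ by the single number

$$e(M)=\max\{d(M),\ \max g(M)\}.$$

**Lemma 1:** Let the subdivision be exhaustive and let (3) hold. Then, for each $\delta>0$, only finitely many partition sets satisfy $e(M)>\delta$.

**Proof:** Call such sets coarse, and suppose that there are infinitely many. A set with infinitely many coarse descendants has a child with the same property, because it has only finitely many children. Starting from $M_0$, we obtain a branch $\{M_q\}$ in which every member contains a coarse set, and so is itself coarse. But each $M_q$ with $q\ge1$ was subdivided, so it passed (DR). By (5), (3) and exhaustiveness,

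$$\delta<e(M_q)\le\max\{1,2A(M_q)\}\,d(M_q)\to0,$$

a contradiction. ∎

## The algorithm

**Step 0.** Put $I_0=\{M_0\}$, choose $S_{M_0}$, and compute $\alpha_0$ and $\beta_0$. Stop if $\alpha_0=\beta_0$.

**Step r** $(r=1,2,\ldots)$.

r.1 Delete from $I_{r-1}$ every $M$ with $\beta(M)\ge\alpha_{r-1}$.

r.2 Of the remaining rectangles, subdivide all those with $\beta(M)=\beta_{r-1}$, and any others desired.

r.3 Apply (DR) to the new rectangles. Let $I_r$ consist of those that pass, together with the members of $I_{r-1}$ that were neither deleted nor subdivided.

r.4 Determine $\beta(M)$ and $S_M$ for the new members of $I_r$, and compute $\alpha_r$ and $\beta_r$. Stop if $\alpha_r=\beta_r$.

The following is Theorem 1 of [1], with its standing assumptions and the case of finite termination made explicit.

**Theorem 1:** Let $D\ne\emptyset$, let the subdivision be exhaustive, and let (3) hold. If the algorithm stops in step $r$, then $\beta_r=f^*=\alpha_r$ and $x^r$ solves (1). If it does not stop, then:

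(i) $\lim_{r\to\infty}\beta_r=f^*$.

(ii) If $S_M\ne\emptyset$ for every $M$ that enters the list, then also $\lim_{r\to\infty}\alpha_r=f^*$, and all accumulation points of $\{x^r\}$ are solutions of (1).

**Proof:** We first check that

$$\beta_r\le f^*\le\alpha_r. \tag{6}$$

The right inequality is clear. For the left one, note that a solution $x^*$ of (1) lies in a set $M$ that either belongs to $I_r$ or was deleted in some step $s\le r$. In the first case $\beta_r\le\beta(M)\le f(x^*)$. In the second, (4) shows that the deletion took place in s.1, so $\beta_r\le\alpha_r\le\alpha_{s-1}\le\beta(M)\le f(x^*)$. This proves (6) and settles finite termination.

Now suppose that $\beta_r<\alpha_r$ for all $r$. By (2) there are $N_r\in I_r$ and $v^r\in V(N_r)$ with $f(v^r)=\beta(N_r)=\beta_r$. In step $r+1$ the set $N_r$ escapes deletion, is subdivided, and leaves the list for good. The sets $N_r$ are therefore distinct, and Lemma 1 gives $e(N_r)\to0$.

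Choose arbitrary points $y^r\in N_r$. Then

$$g(y^r)\le e(N_r),\qquad \|y^r-v^r\|\le e(N_r),\qquad f(v^r)\le f^*.$$

By continuity, every accumulation point $y$ of $\{y^r\}$ satisfies $g(y)\le0$ and $f(y)\le f^*$, and so solves (1). Since $M_0$ is compact, it follows that

$$f(y^r)\to f^*. \tag{7}$$

(i) Take $y^r=v^r$ in (7).

(ii) Take $y^r\in S_{N_r}$. Then $f^*\le\alpha_r\le f(y^r)$, so (7) gives $f(x^r)=\alpha_r\to f^*$. As $D$ is closed and $f$ is continuous, every accumulation point of $\{x^r\}$ solves (1). ∎

**Remark:** The choice $y^r=v^r$ also shows that the possibly infeasible vertices $v^r$ accumulate only at solutions of (1). This is stated without proof in the remark following Theorem 1 of [1].

## Two examples

The proof in [1] starts, in its formula (15), from a nested sequence with $\beta(M_q)=\beta_q$. If only best-bound rectangles are subdivided, every branch has this property along a subsequence of the steps. Under the general selection rule of [1], which is r.2 above, there may be no such sequence.

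**Example 1:** Let $M_0=[0,1]$, $f(x)=-x$ and $g(x)=g_1(x)=x$, so that $D=\{0\}$. Take $V'(M)=V(M)$ and $A_1(M)=3$, and bisect every member of the list in each step. Nothing is deleted in r.1, and $[a,b]$ passes (DR) exactly when $b\le3(b-a)$. For $r\ge2$ and $h=2^{-r}$, induction gives

$$I_r=\{[0,h],\ [h,2h],\ [2h,3h]\},\qquad \beta_r=-3\cdot2^{-r}.$$

The only branch is $M_q=[0,2^{-q}]$, and its bounds $-2^{-q}$ differ from every $\beta_r$ with $r\ge2$. The sets $N_r=[2h,3h]$ are infeasible and pairwise disjoint. Our proof needs only that they are distinct.

The same problem shows that (3) cannot be omitted. With $A_1(M)=1/d(M)$ nothing is ever deleted, and $\beta_r=-1$ for all $r$.

The second example concerns the meaning of $\alpha_r$. Our definition is that of formulas (5) and (6) of [1]. Step r.5 of [1] writes $\alpha_r$ as an infimum over the current list only. That formula has to be read as keeping the previous best point, since the theorem fails otherwise.

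**Example 2:** Let $M_0=[-1,1]$, $f(x)=-2x^2-x$ and $g(x)=g_1(x)=x$, so that $f^*=f(-1)=-1$. Use bisection with $V'(M)=V(M)$, $A_1(M)=1$ and $S_M=V(M)\cap D$. Step 2 deletes $[-1,0]$, because its lower bound equals $\alpha_1=-1$. If the point $-1$ were then forgotten, we would have $I_r=\{[0,2^{1-r}]\}$ for all $r\ge2$, and both bounds would tend to $0$.

## Concluding remarks

Theorem 1 has been proved for every exhaustive subdivision and every selection of rectangles allowed in [1]. A branch appears only inside Lemma 1, where it need not be related to the bounds and its limit point plays no role. The nested sequence attaining the lower bounds, the monotone convergence of $\{\beta_r\}$, the consistency check and the appeal to [4] and [6] have all been removed.

Concavity is used only to make $f$ continuous and to compute $\min f(M)$ at the vertices. The quadratic form of the constraints is used only to supply Lipschitz constants. The same proof therefore applies to any continuous $f$ and Lipschitzian $g_i$ under the assumptions of Theorem 1, provided that $\beta(M)=\min f(M)$ and $v^r$ is taken to be a minimizer of $f$ on $N_r$.
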